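# Non-convex stochastic compositional optimization under heavy-tailed Markov noise: the price of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension-free sample complexity of non-convex stochastic compositional optimization when the samples form one trajectory of a Markov chain and the noise has only a $p$th moment, $p\in(1,2]$. Let $p^*=p/(p-1)$. In terms of the mixing time and the relaxation time, the minimax complexity of finding an $\epsilon$-stationary point is $\Theta(t_{\rm mix}\epsilon^{-2}+t_{\rm rel}\epsilon^{-2-p^*})$. Mean-$p$th moment smoothness lowers it to $\Theta(t_{\rm mix}\epsilon^{-2}+t_{\rm rel}\epsilon^{-1-p^*})$. We also obtain the exact rates for polynomially mixing chains.

The main result is a lower bound that applies to each individual chain: a first-order method must repeatedly wait for the chain to start forgetting its past in total variation, however weak the correlations are. Consequently, a mixing chain admits dimension-free non-convex optimization if and only if it is absolutely regular. If only a spectral gap is assumed and every sample function is smooth, the complexity is $\exp(\Theta(\epsilon^{-2}))$. The lower bounds hold already for single-level problems.

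**Keywords:** Markov sampling, heavy-tailed noise, stochastic compositional optimization, absolute regularity, lower bounds

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\Psi(x):=F(G(x)),\qquad F(y)=\mathbb E_{z\sim\pi}[f(y;z)],\quad G(x)=\mathbb E_{z\sim\pi}[g(x;z)],\tag{P}$$

where $F:\mathbb R^q\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R^q$ are smooth and possibly non-convex. The noise in $g$, $\nabla g$ and $\nabla f$ has a bounded $p$th moment. The samples $z_1,z_2,\dots$ are consecutive states of a stationary Markov chain with kernel $P$ and invariant law $\pi$. Two examples show why this setting matters.

**Example 1.1 (Policy evaluation along a trajectory).** Bellman residual minimization has the form (P) [24], and heavy-tailed rewards motivate the moment condition [14]. Without a simulator, the transitions come from one run of the policy, so they are dependent.

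**Example 1.2 (Weakly correlated data with many coordinates).** Let $z_{t+1}=\theta z_t+\sqrt{1-\theta^2}\,\omega_t$ in $\mathbb R^{\mathbb N}$, where $0<\theta\le 1/2$ and all coordinates of all $\omega_t$ are independent standard Gaussians. Any function of $z_0$ and any function of $z_k$ have correlation at most $\theta^k$, so sample means converge at the independent-sample rate. Yet the law of $(z_0,z_k)$ is singular to $\pi\otimes\pi$ for every $k$, since the empirical correlation of the coordinates tends to $\theta^k\neq0$.

Gradient methods only estimate means, so one might expect the second stream to be as good as an independent one. We show that it admits no dimension-free guarantee under the standard moment assumptions.

### 1.1 Related work

For independent samples, Han, Wang, Xu and Zhang [14] solve (P) with $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})=\mathcal O(\epsilon^{-2-p^*})$ samples. Under mean-$p$th moment smoothness they need $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})=\mathcal O(\epsilon^{-1-p^*})$. Their methods combine normalization [16] with mini-batches or SPIDER [12]. These orders match the single-level lower bounds in [3, 25, 13].

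For single-level non-convex problems with Markov samples, the standard guarantee is $\tilde{\mathcal O}(t_{\rm mix}\epsilon^{-4})$ under bounded noise [10, 6]; see also [1, 11]. The lower bounds in [6, 11, 22] use chains that travel slowly between prescribed sets of states. For linear stochastic approximation, Mou et al. [18] separate a leading variance term from a mixing term. Heavy tails and Markov dependence have been treated together under the Polyak–Łojasiewicz condition [21] and, with polynomial mixing, for convex problems [23]. To our knowledge, earlier work does not decide whether mixing in total variation is needed when correlations already decay quickly.

We borrow several devices. Discarding samples to weaken dependence is classical; see, e.g., [19]. The averaging exponent under polynomial mixing goes back to Rio [20]. Multi-scale variance reduction appears in [26, 4]. Hard chain functions, random rotations and rare informative samples come from [8, 3], and splitting odd and even links between two states is used in [11]. The idea that an accurate answer identifies the samples that produced it comes from fingerprinting [15].

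### 1.2 Challenges

- A spectral gap controls the average of a fixed function, whereas an algorithm chooses its query points from past samples. A lower bound must exploit this difference against every algorithm, including those that average many samples to erase their traces.
- If each sample function is smooth, it can react only to traces of appreciable size. The objective must therefore amplify small traces, and the amplification must not create stationary points.

### 1.3 Contributions

Our main result is Theorem 4. It says that **any** chain that remains almost singular to its past for $\tau$ steps forces $\Omega(\tau\epsilon^{-2})$ samples. For uniformly smooth sample functions the bound loses only a factor $\log\tau$, up to exponentially large $\tau$. The proof uses a chain of positive semidefinite matrices that are repeatedly tensor-squared. It also uses a flattening lemma that turns invariant subspaces into lower bounds for all randomized algorithms.

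We complement this bound with normalized methods and with a second lower bound for the cost of averaging. Theorem 6 combines these results, as summarized in Table 1.

Table 1: Dimension-free sample complexity. Here $\kappa=p^*(1+1/\nu)$. The assumptions and mixing coefficients are defined in Section 2.

| Samples | Reference | Assumptions 1–3 | Assumptions 1–4 |
|---|---|---|---|
| Independent | [14] | $\mathcal O(\epsilon^{-2-p^*})$ | $\mathcal O(\epsilon^{-1-p^*})$ |
| Given $t_{\rm mix}$; one level, bounded noise | [10, 6] | $\tilde{\mathcal O}(t_{\rm mix}\epsilon^{-4})$ | |
| Given $t_{\rm mix}$ and $t_{\rm rel}$ | Theorem 6(a) | $\Theta(t_{\rm mix}\epsilon^{-2}+t_{\rm rel}\epsilon^{-2-p^*})$ | $\Theta(t_{\rm mix}\epsilon^{-2}+t_{\rm rel}\epsilon^{-1-p^*})$ |
| $\beta(k)\le k^{-\nu}$ | Theorem 6(b) | $\Theta(\epsilon^{-2-\kappa})$ | $\Theta(\epsilon^{-1-\kappa})$ |
| Only $t_{\rm rel}\le2$, or only $\alpha(k)\le k^{-\nu}$ | Theorem 6(c,d) | $\infty$ | $\infty$; with Assumption 5, $\exp(\Theta(\epsilon^{-2}))$ |

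### 1.4 Notations and organization

Vectors carry the Euclidean norm and Jacobians the operator norm. We write $\|h\|_p=(\mathbb E_\pi\|h(z)\|^p)^{1/p}$ and $\pi h=\mathbb E_\pi h(z)$. The map $\Pi_r$ projects onto the centered ball of radius $r$. The positive constants $c$ and $C$ may change from line to line. They and the constants in $\mathcal O$ and $\Theta$ depend at most on $p$, $\nu$ and $\kappa$. Throughout, $\epsilon$ is smaller than such a constant.

Section 2 fixes the model. Sections 3 and 4 give the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

The first four assumptions are those of [14], with every constant normalized to one.

**Assumption 1** *$\Psi(0)-\inf\Psi\le1$.*

**Assumption 2** *The maps $F,\nabla F,G,\nabla G$ are $1$-Lipschitz.*

**Assumption 3** *At every point, $g$, $\nabla g$ and $\nabla f$ are unbiased under $\pi$, and each of the three errors has $\|\cdot\|_p\le1$.*

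**Assumption 4** *Each $h\in\{g,\nabla g,\nabla f\}$ satisfies $\|h(x;\cdot)-h(x';\cdot)\|_p\le\|x-x'\|$ for all $x,x'$.*

We also consider uniform smoothness.

**Assumption 5** *For every $z$, the maps $\nabla f(\cdot;z)$ and $\nabla g(\cdot;z)$ are $1$-Lipschitz.*

Under Assumption 2, $\|\nabla\Psi\|\le1$ and $\nabla\Psi$ is $2$-Lipschitz.

At time $t$, a randomized algorithm may evaluate $f,\nabla f,g,\nabla g$ for the sample $z_t$ at $K$ adaptively chosen points. Here $K\ge2$ is arbitrary but does not depend on the dimensions. The *sample complexity* is the least $N$ such that, in all dimensions, some algorithm using $z_1,\dots,z_N$ returns $\hat x$ with $\mathbb E\|\nabla\Psi(\hat x)\|\le\epsilon$ on every admissible instance. Our lower bounds hold even if the algorithm knows $P$ and observes the states.

Let $b_k(z)=\|P^k(z,\cdot)-\pi\|_{\rm TV}$, which is nonincreasing in $k$. Define

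$$\beta(k)=\mathbb E_\pi b_k(z),\qquad \alpha(k)=\sup_{A,B}|\mathbb P(z_0\in A,z_k\in B)-\pi(A)\pi(B)|.$$

Thus $\beta(k)$ is the total variation distance between the law of $(z_0,z_k)$ and $\pi\otimes\pi$. The chain is *absolutely regular* if $\beta(k)\to0$. We set

$$t_{\rm mix}=\min\{k:\sup_z b_k(z)\le1/4\},\qquad t_{\rm rel}=(1-\lambda_P)^{-1},$$

where $\lambda_P$ is the norm of $P$ on the centered functions in $L^2(\pi)$. We have $\alpha(k)\le\min\{\beta(k),\lambda_P^k\}$ and $\sup_z b_{jt_{\rm mix}}(z)\le2^{-j}$ [7, 17].

Let $\mathsf e(m)$ be the least number such that every $h$ with values in a Euclidean space satisfies

$$\mathbb E\Big\|\frac1m\sum_{t=1}^m h(z_t)-\pi h\Big\|\le\mathsf e(m)\,\|h-\pi h\|_p .$$

Averaging a fixed function does not involve $\beta$ or $t_{\rm mix}$.

**Lemma 1** *For all $m,k\ge1$, we have $\mathsf e(m)\le4(t_{\rm rel}/m)^{1/p^*}$ and $\mathsf e(m)\le C(k/m+\alpha(k))^{1/p^*}$.*

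*Proof.* Let $\pi h=0$ and $\|h\|_p=1$, and put $h_s=h\mathbf 1\{\|h\|\le s\}$. Then $\mathbb E\|h-h_s\|\le s^{1-p}$ and $\mathbb E\|h_s\|^2\le s^{2-p}$. So the part $h-h_s$ contributes at most $2s^{1-p}$ to the error.

The covariances of $h_s$ decay like $\lambda_P^k$, so its average has variance at most $2t_{\rm rel}s^{2-p}/m$. Taking $s^p=m/t_{\rm rel}$ gives the first bound.

For the second bound, extend the chain to negative times. The terms $h_s(z_t)-P^kh_s(z_{t-k})$ are martingale differences along each residue class modulo $k$. Their average therefore has expected norm at most $(ks^{2-p}/m)^{1/2}$.

For bounded Hilbert-valued functions, the covariance inequality of [9] states that
$$|\mathbb E\langle X(z_0),Y(z_k)\rangle-\langle\pi X,\pi Y\rangle|\le C\alpha(k)\|X\|_\infty\|Y\|_\infty.$$
Apply it with $Y=h_s$ and $X$ the unit vector along $P^kh_s-\pi h_s$. This gives $\mathbb E\|P^kh_s-\pi h_s\|\le C\alpha(k)s$. Now take $s^{-p}=k/m+\alpha(k)$. □

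We will use the condition

$$\mathsf e(m)\le(\tau_0/m)^{1/\kappa}\quad\text{for all }m,\qquad \tau_0\ge1,\ \kappa\ge2.\tag{1}$$

By Lemma 1, it holds with $\tau_0=Ct_{\rm rel}$ and $\kappa=p^*$. If $\alpha(k)\le k^{-\nu}$, the choice $k=\lceil m^{1/(1+\nu)}\rceil$ gives (1) with $\tau_0=C$ and $\kappa=p^*(1+1/\nu)$.

## 3 Algorithm framework of normalized methods with waiting

Call an integer $\tau\ge1$ a *decoupling time* if $\tau\ge t_{\rm mix}$ or $\beta(\tau)\le\epsilon^2$. The routine $\mathrm{Avg}_{j,m}(h)$ discards $j\tau$ samples and returns the average of $h$ over the next $m$ samples.

> **Algorithm 1**
>
> **Require:** $x_0=0$, step size $\eta$, horizon $T$.
>
> 1. For $t=0,\dots,T-1$, build an estimate $w_t$ of $\nabla\Psi(x_t)$ from calls to Avg, and set $x_{t+1}=x_t-\eta w_t/\|w_t\|$. If $w_t=0$, use any unit direction.
> 2. Return $x_t$ for a uniformly random $t<T$.

Write $\gamma_t=\|\nabla\Psi(x_t)\|$. Normalization caps the damage from an inaccurate estimate at order $\gamma_t$.

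**Lemma 2** *Under Assumptions 1 and 2,*

$$\frac1T\sum_{t<T}\mathbb E\gamma_t\le\frac1{\eta T}+\eta+\frac2T\sum_{t<T}\mathbb E\min\{\|w_t-\nabla\Psi(x_t)\|,\gamma_t\}.$$

*Proof.* The inner product of $\nabla\Psi(x_t)$ with $w_t/\|w_t\|$ is at least $\gamma_t-2\|w_t-\nabla\Psi(x_t)\|$. It is also at least $\gamma_t-2\gamma_t$. Smoothness gives
$$\Psi(x_{t+1})\le\Psi(x_t)-\eta\gamma_t+2\eta\min\{\|w_t-\nabla\Psi(x_t)\|,\gamma_t\}+\eta^2.$$
Sum over $t$ and take expectations. □

**Lemma 3** *Let $\tau$ be a decoupling time and $j\ge1$. Suppose that $\mathrm{Avg}_{j,m}(h)$ is called at a deterministic time. Suppose also that $h$ and $A\in[0,3]$ are determined by the earlier samples, and that $\|h-\pi h\|_p\le\sigma$. Then*

$$\mathbb E\min\{\|\mathrm{Avg}_{j,m}(h)-\pi h\|,A\}\le\sigma\mathsf e(m)+2^{-j}\mathbb EA+3\epsilon^2 .$$

*Proof.* Let $z$ be the state at the time of the call. Given the past, the law of the averaged block is within $b_{j\tau}(z)$ of its stationary law. The conditional expectation is therefore at most $\sigma\mathsf e(m)+Ab_{j\tau}(z)$. If $\tau\ge t_{\rm mix}$, then $b_{j\tau}\le2^{-j}$. Otherwise $\mathbb E[Ab_{j\tau}(z)]\le3\beta(\tau)\le3\epsilon^2$. □

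## 4 Mini-batch and variance-reduced methods

Fix a depth $I\ge0$ with $2^I\eta\le1$, and batch sizes $m_0,\dots,m_I$. The *level* of $t$ is the largest $i\le I$ such that $2^i$ divides $t$. At level $i$, every call is to $\mathrm{Avg}_{2i+4,\,m_i}$.

At level $I$ we compute, in this order,

$$y_t=\mathrm{Avg}(g(x_t;\cdot)),\qquad v_t=\Pi_1\mathrm{Avg}(\nabla f(y_t;\cdot)),\qquad w_t=\mathrm{Avg}(\nabla g(x_t;\cdot)^\top v_t).\tag{2}$$

At level $i<I$, the *parent* of $t$ is $s=t-2^i$. With $r=2^i\eta$ we compute

$$\begin{aligned}y_t&=y_s+\Pi_r\mathrm{Avg}\big(g(x_t;\cdot)-g(x_s;\cdot)\big),\\ v_t&=\Pi_1\big[v_s+\Pi_r\mathrm{Avg}\big(\nabla f(y_t;\cdot)-\nabla f(y_s;\cdot)\big)\big],\\ w_t&=w_s+\mathrm{Avg}\big(\nabla g(x_t;\cdot)^\top v_t-\nabla g(x_s;\cdot)^\top v_s\big).\end{aligned}\tag{3}$$

Only vectors are averaged, so the operator norm causes no dependence on the dimension.

**Lemma 4** *Suppose Assumptions 1–3 hold, and also Assumption 4 if $I>0$. Let $\tau$ be a decoupling time and $\sigma_i=6\cdot2^{i-I}$. Then*

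$$\frac1T\sum_{t<T}\mathbb E\gamma_t\le\frac2{\eta T}+8\eta+12\sum_{i=0}^I\sigma_i\mathsf e(m_i)+36(I+1)\epsilon^2.$$

*Proof.* In (3), each of $\|x_t-x_s\|$, $\|y_t-y_s\|$ and $\|v_t-v_s\|$ is at most $r$. Also $\|v_s\|\le1$ and $\|\nabla g(x_t;\cdot)\|_p\le2$. Hence the three averaged functions have centered $L^p$ norm at most $6r\le\sigma_i$. In (2) this norm is at most $1\le\sigma_I$.

Each projection is onto a ball that contains the quantity being estimated, so it does not increase the error. Moreover,

$$\|w_t-\nabla\Psi(x_t)\|\le\|w_t-\nabla G(x_t)^\top v_t\|+\|v_t-\nabla F(y_t)\|+\|y_t-G(x_t)\|.$$

The right side is thus at most the sum of the Avg errors at $t$ and its ancestors. There are at most three such errors per level.

Let $s$ be $t$ or one of its ancestors, with level $i$. Then $t-s<2^i$, so $|\gamma_t-\gamma_s|\le2^{i+1}\eta$. Apply Lemma 3 with $A=\gamma_s+2^{i+1}\eta\ge\gamma_t$ and sum the resulting bounds:

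$$\begin{aligned}\mathbb E\min\{\|w_t-\nabla\Psi(x_t)\|,\gamma_t\}&\le3\sum_{i=0}^I\big[\sigma_i\mathsf e(m_i)+2^{-2i-4}(\mathbb E\gamma_t+2^{i+2}\eta)+3\epsilon^2\big]\\&\le3\sum_{i=0}^I\sigma_i\mathsf e(m_i)+\tfrac14\mathbb E\gamma_t+\tfrac32\eta+9(I+1)\epsilon^2.\end{aligned}$$

Insert this in Lemma 2 and rearrange. □

In the next two theorems, $\eta=\epsilon/32$ and $T$ is the least multiple of $2^I$ above $256\epsilon^{-2}$. Each of the four terms in Lemma 4 will be at most $\epsilon/4$.

### 4.1 The mini-batch method

**Theorem 1 (complexity without variance reduction)** *Suppose Assumptions 1–3 hold, $\tau$ is a decoupling time, and $\mathsf e(m)\le\epsilon/288$. Then $\mathcal O((\tau+m)\epsilon^{-2})$ samples suffice. Under (1), $\mathcal O(\tau\epsilon^{-2}+\tau_0\epsilon^{-2-\kappa})$ samples suffice.*

*Proof.* Take $I=0$ and $m_0=m$ in Lemma 4. Each iteration uses $3(4\tau+m)$ samples. □

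### 4.2 The variance-reduced method

**Theorem 2 (complexity with variance reduction)** *Suppose Assumptions 1–4 and (1) hold, and $\tau$ is a decoupling time. Then $\mathcal O(\tau\epsilon^{-2}+\tau_0\epsilon^{-1-\kappa})$ samples suffice.*

*Proof.* Take the largest $I$ with $2^I\eta\le1$, and
$$m_i=\big\lceil\tau_0\big(2000\cdot2^{3(i-I)/4}/\epsilon\big)^\kappa\big\rceil.$$
Then $\sum_i\sigma_i\mathsf e(m_i)\le\frac{6\epsilon}{2000}\sum_{i\le I}2^{(i-I)/4}\le\epsilon/48$, so Lemma 4 gives accuracy $\epsilon$.

Level $i$ occurs at most $T2^{-i}$ times. The number of samples is at most

$$3T\sum_{i\le I}2^{-i}\big((2i+4)\tau+m_i\big)\le CT\tau+CT2^{-I}\tau_0\epsilon^{-\kappa}\sum_{i\le I}2^{(3\kappa/4-1)(i-I)}.$$

The last sum is bounded because $\kappa\ge2$, and $T2^{-I}=\mathcal O(1/\epsilon)$. □

### 4.3 A method without waiting

**Theorem 3 (complexity without a decoupling time)** *Under Assumptions 1–3, Assumption 5 and (1), $\tau_0\exp(C\epsilon^{-2})$ samples suffice.*

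*Proof.* Use (2) with batch size $m$ and no discarded samples. Set $x_{t+1}=x_t-w_t/2$ for $T=\lceil16\epsilon^{-2}\rceil$ steps and return a uniformly random iterate.

Let $x_t^\circ$ be the deterministic iterates of exact gradient descent with the same step size. Step $t$ decreases $\Psi$ by at least $\|\nabla\Psi(x_t^\circ)\|^2/4$, so these iterates have average gradient norm at most $\epsilon/2$. Put $y_t^\circ=G(x_t^\circ)$, $v_t^\circ=\nabla F(y_t^\circ)$ and $\delta=8^{-T-1}\epsilon$.

Consider the event that, for every $t$ and every block of iteration $t$:

- the averages of $g(x_t^\circ;\cdot)$, $\nabla f(y_t^\circ;\cdot)$ and $\nabla g(x_t^\circ;\cdot)^\top v_t^\circ$ are within $\delta$ of their means;
- the average of $\|\nabla g(x_t^\circ;\cdot)\|$ is at most $3$.

These functions are fixed, so the event fails with probability at most $CT\mathsf e(m)/\delta$. This is below $\epsilon/4$ for $m=\lceil\tau_0\exp(C\epsilon^{-2})\rceil$.

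Let $D_t=\|x_t-x_t^\circ\|$. On the event, as long as $D_t\le1$, Assumption 5 gives

$$\|y_t-y_t^\circ\|\le\delta+4D_t,\qquad\|v_t-v_t^\circ\|\le2\delta+4D_t,\qquad\|w_t-\nabla\Psi(x_t^\circ)\|\le7\delta+13D_t.$$

Thus $D_{t+1}\le8D_t+4\delta$, and by induction $D_t\le8^t\delta\le\epsilon/8$. The expected gradient norm of the output is at most $\epsilon/2+\epsilon/4+\epsilon/4$. □

**Remark 1** *For a single-level problem with convex sample functions, each mini-batch step is nonexpansive. Then $D_{t+1}\le D_t+\delta$, and the same proof gives a polynomial bound. Without convexity, Theorem 6(d) shows that the exponential is necessary.*

## 5 Lower bounds

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Let $\mathcal S_R(x)$ be a smooth radial rescaling of $x$ that is the identity for $\|x\|\le R$ and satisfies
$$\|\mathcal S_R\|\le2R,\qquad\|\nabla\mathcal S_R\|\le1,\qquad\|\nabla^2\mathcal S_R\|\le C/R.$$
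We write $\operatorname{lip}h(y)$ for the limit of the Lipschitz constants of $h$ on balls shrinking to $y$. A subspace $V$ is *invariant* for a function $\varphi$ if $\nabla\varphi(V)\subset V$.

### 5.1 A chain of positive semidefinite matrices

The variable is $Y=(Y_1,\dots,Y_T)$. Each *register* $Y_j$ is a symmetric matrix, and registers carry the Frobenius norm. Let $\mathcal K_j$ be the set of positive semidefinite matrices of the size of $Y_j$ with norm at most one.

Put $\bar Y_j=\mathcal S_2(Y_j)$, $\bar Y_0=1$ and $H(r)=\Lambda\int_0^r\min\{s,1\}\,ds$, where $\Lambda$ is a large absolute constant. Define

$$\varphi(Y)=\sum_{j=1}^T H(\operatorname{dist}(Y_j,\mathcal K_j))-\sum_{j=1}^T\langle\bar Y_j,B_j(\bar Y_{j-1})\rangle .\tag{4}$$

The terms of the second sum are *links*. Each link has one of two types, and the register sizes are chosen to match:

- a *squaring link* has $B_j(X)=X\otimes X$;
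- a *seed link* has $B_j(X)=\chi(\|X\|^2)\Phi$, where $\Phi\succeq0$ and $1/2\le\|\Phi\|\le1$.

The links and their first two derivatives are bounded, and each link involves two adjacent registers. Therefore $\varphi(0)-\inf\varphi\le CT$, $\|\nabla\varphi\|\le C\sqrt T$, and $\nabla\varphi$ is $C$-Lipschitz.

Positivity ensures that a later link never cancels the pull of an earlier one.

**Lemma 5** *If $\|\nabla_j\varphi(Y)+Y_j/100\|\le1/10$ for every $j$, then $\|Y_T\|\ge1$.*

*Proof.* Let $X_j$ be the projection of $Y_j$ onto $\mathcal K_j$. The gradient of the $j$th distance term is $n_j=\Lambda\Pi_1(Y_j-X_j)$, which lies in the normal cone of $\mathcal K_j$ at $X_j$. Let $A_j(Y)$ be the gradient of the sum of the links with respect to $Y_j$. It is bounded, and Lipschitz in the three registers it involves, with constants independent of $\Lambda$.

Since $0\in\mathcal K_j$, we have $\langle n_j,Y_j\rangle\ge0$. Hence $\|n_j\|\le\|n_j+Y_j/100\|\le C$. For large $\Lambda$ it follows that $\|Y_j-X_j\|\le C/\Lambda$ for all $j$, and then

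$$\|n_j-A_j(X)\|\le\tfrac1{10}+\tfrac2{100}+C/\Lambda\le\tfrac14.$$

We show by induction that $\|X_j\|=1$, starting from $X_0=1$. If $\|X_{j-1}\|=1$, then $B=B_j(X_{j-1})$ is positive semidefinite and $\|B\|\ge1/2$. The derivative of link $j+1$ at $X$, when $X_j$ moves in direction $B$, is

$$\langle X_{j+1},B\otimes X_j+X_j\otimes B\rangle\quad\text{or}\quad2\chi'(\|X_j\|^2)\langle X_j,B\rangle\langle X_{j+1},\Phi\rangle.$$

Both expressions are nonnegative. Hence $\langle A_j(X),B\rangle\ge\|B\|^2$, and so $\langle n_j,B\rangle>0$.

If $\|X_j\|<1$, then $X_j+sB\in\mathcal K_j$ for small $s>0$, which forces $\langle n_j,B\rangle\le0$. Therefore $\|X_j\|=1$. Finally, $\|Y_T\|\ge\|X_T\|$. □

### 5.2 From invariant subspaces to arbitrary algorithms

A query slightly outside an invariant subspace could reveal a hidden direction. The next lemma removes this leak. The projections onto the subspaces need not commute.

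**Lemma 6 (flattening)** *Let $\psi$ be a function on a Euclidean space with Lipschitz gradient, and let $\mathcal L$ be a finite family of invariant subspaces. For each $\xi>0$ there are a function $\tilde\psi$ and a number $\delta>0$ such that:*

*(a) $|\tilde\psi-\psi|\le\xi$ and $\|\nabla\tilde\psi-\nabla\psi\|\le\xi$;*

*(b) $\operatorname{lip}\nabla\tilde\psi(y)\le\xi+\sup_{\|y'-y\|\le\xi}\operatorname{lip}\nabla\psi(y')$;*

*(c) $\tilde\psi(y)=\tilde\psi(P_Vy)$ whenever $V\in\mathcal L$ and $\operatorname{dist}(y,V)<\delta$, where $P_V$ is the orthogonal projection onto $V$.*

*Proof.* Intersections of invariant subspaces are invariant, so assume that $\mathcal L$ is closed under intersection. We treat its members in order of increasing dimension. Call a function *flat near $V$* if it satisfies (c) for $V$ and some $\delta>0$.

Suppose that all members are invariant for the current function $\psi$, and that $\psi$ is flat near all members that precede $V$. Let $L$ be a Lipschitz constant of $\nabla\psi$. For small $a,r>0$, put

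$$\vartheta(t)=\chi(1+a\log(t/r)),\qquad n=y-P_Vy,\qquad\Sigma(y)=P_Vy+\vartheta(\|n\|)n.$$

Then $\vartheta=0$ near $0$, $\vartheta=1$ on $[r,\infty)$, and $|t\vartheta'|+|t^2\vartheta''|\le Ca$. Replace $\psi$ by $\psi\circ\Sigma$, which is flat near $V$.

We have $\|\Sigma(y)-y\|\le r$ and $\|\nabla\Sigma\|\le1+Ca$. The matrix $\nabla\Sigma-\mathrm{Id}$ is symmetric and vanishes on $V$. The second derivative of $\Sigma$ takes values in $V^\perp$ and has norm at most $Ca/\|n\|$. Invariance of $V$ gives
$$\|P_{V^\perp}\nabla\psi(y')\|\le L\operatorname{dist}(y',V)\quad\text{for all }y'.$$
Consequently, values change by at most $Lr^2$, gradients change by at most $CLr$, and

$$\operatorname{lip}\nabla(\psi\circ\Sigma)(y)\le\operatorname{lip}\nabla\psi(\Sigma(y))+CaL.$$

It remains to check the other members $V'$.

If $V'\supsetneq V$, then $V'$ has not yet been treated. At points of $V'$, both $\Sigma$ and $\nabla\Sigma$ preserve $V'$, so $V'$ remains invariant.

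If $V'\not\supset V$, then $V''=V\cap V'$ has already been treated. There is a constant $C'$, depending on the subspaces, with
$$\operatorname{dist}(y,V'')\le C'(\operatorname{dist}(y,V)+\operatorname{dist}(y,V')).$$
Let $y$ be within $r$ of $V'$. Either $\Sigma(y)=y$, or $y$ is also within $r$ of $V$. In the latter case, for small $r$, both $y$ and $\Sigma(y)$ lie in the flat neighborhood of $V''$, and they have the same projection onto $V''$. In both cases $\psi(\Sigma(y))=\psi(y)$. So the function is unchanged near $V'$, and invariance and any flatness persist.

There are finitely many steps. Choosing $a$ and $r$ small at each step gives (a)–(c). □

Now let $\varphi$ be as in (4), and let $\sigma\ge1$. Let $(\varphi_z)$ be a measurable family with finitely many distinct members, each with Lipschitz gradient. We impose the following conditions for some $r>0$ and all $Y$ and $j$. Expectations and $L^p$ norms are over $z\sim\pi$.

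- **(H1)** $|\mathbb E\varphi_z(Y)-\varphi(Y)|\le CT$ and $\|\mathbb E\nabla_j\varphi_z(Y)-\nabla_j\varphi(Y)\|\le1/40$.
- **(H2)** $\|\varphi_z(Y)-\varphi(Y)\|_p\le C(T+\sigma)$ and $\|\nabla\varphi_z(Y)\|_p\le C(\sqrt T+\sigma)$.
- **(H3)** $\Gamma_z=\sup_{\|Y'-Y\|\le r}\operatorname{lip}\nabla\varphi_z(Y')$ satisfies $\|\Gamma_z\|_1\le C$ and $\|\Gamma_z\|_p\le C\sigma$.
- **(H4)** With probability at least $3/4$ over the trajectory, a fixed finite list contains subspaces $V_1\subset\dots\subset V_N$ such that $V_t$ is invariant for $\varphi_{z_t}$ and $Y_T=0$ on $V_N$.

**Lemma 7** *There is $c_1\in(0,1)$, depending only on the constant $C$ above, with the following property. Suppose (H1)–(H4) hold and*

$$\epsilon/c_1\le\lambda\le1,\qquad T\le c_1/(\epsilon\lambda),\qquad\sigma\le c_1/\epsilon.$$

*Then the sample complexity under Assumptions 1–3 exceeds $N$. If also $\sigma\le c_1\lambda/\epsilon$, the same holds under Assumptions 1–4. If moreover $\sigma=1$ and (H2), (H3) hold with $p=\infty$, it holds under Assumptions 1–5.*

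*Proof.* **The instance.** Apply Lemma 6 to each $\varphi_z$, with $\xi=\min\{r,1/40\}$ and the listed subspaces that are invariant for it. This gives functions $\tilde\varphi_z$ and a common $\delta<1$.

By (H1), $\|\mathbb E\nabla\tilde\varphi_z\|\le G_0:=C\sqrt T$. Put $R=100(G_0+1)$. For a linear isometry $U$ from the space of $Y$ into $\mathbb R^d$, define

$$\hat g_z(x)=\tilde\varphi_z(U^\top\mathcal S_R(x))+\frac1{100}\int_0^{\|x\|}\min\{s,R\}\,ds.$$

Take $f(y;z)=y$ and $g(x;z)=50\epsilon\lambda\,\hat g_z(x/\lambda)$.

We bound the constants of this instance using (H1)–(H3) and the chain rule. Local Lipschitz constants are integrated along segments, with Minkowski's inequality for the $L^p$ bounds. Up to a factor $C$, the results are as follows.

| Quantity | Bound |
|---|---|
| Initial gap | $\epsilon\lambda T$ |
| Lipschitz constant of $G$ | $\epsilon\sqrt T$ |
| Lipschitz constant of $\nabla G$ | $\epsilon/\lambda$ |
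| $L^p$ norm of the value noise | $\epsilon\lambda(T+\sigma)$ |
| $L^p$ norm of $\nabla g$ | $\epsilon(\sqrt T+\sigma)$ |
| Mean-$p$th moment smoothness | $\epsilon\sigma/\lambda$ |

Under the respective hypotheses, each entry is at most $2c_1$. The stated assumptions therefore hold for small $c_1$.

**Stationary points.** Suppose $\|\mathbb E\nabla\hat g_z(x)\|\le1/20$. Then $\|x\|<R$, because otherwise this norm is at least $R/100-G_0=1$. Multiplying the gradient by $U^\top$ and using (H1) and Lemma 6(a), we see that $Y=U^\top x$ satisfies the hypothesis of Lemma 5. Hence the last register of $U^\top\mathcal S_R(x)$ has norm at least one.

**Hiding.** We work in the coordinates of $\hat g_z$. Draw $U$ uniformly at random. Condition on the algorithm's seed and on a trajectory as in (H4).

Run the algorithm against a modified oracle that uses $P_{V_t}U^\top$ in place of $U^\top$ at time $t$. The queries up to time $t$ are then functions of $UP_{V_t}$, and the output is a function of $UP_{V_N}$. Given $UP_{V_t}$, the remaining part of $U$ is uniformly distributed. If $n$ is the dimension of $Y$, each such point $x$ therefore satisfies

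$$\mathbb E\operatorname{dist}(U^\top\mathcal S_R(x),V_t)^2\le4R^2n/(d-n).$$

For large $d$, with probability at least $2/3$, all of these at most $KN+1$ distances are below $\delta$. By Lemma 6(c), the true and modified runs then coincide. Moreover, the last register of the output has norm below one.

Thus $\|\nabla\Psi(\hat x)\|>50\epsilon/20$ with probability at least $1/2$. For some fixed $U$ it follows that $\mathbb E\|\nabla\Psi(\hat x)\|>\epsilon$. □

### 5.3 The cost of memory

**Theorem 4 (lower bound for every chain)** *There is an absolute constant $c>0$ with the following property. Let a stationary Markov chain and an integer $\tau\ge1$ satisfy*

$$\beta(\tau)\ge1-c\,\epsilon^4\tau^{-11}.$$

*(a) Under Assumptions 1–4, the sample complexity for this chain is at least $c\tau\epsilon^{-2}$.*

*(b) Under Assumptions 1–5, it is at least $c\tau\epsilon^{-2}/\log(2\tau)$, provided that $\log(2\tau)\le c\epsilon^{-2}$.*

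The instance consists of stages. Each sample reveals the direction of progress mixed with a tag of its state. A later sample recognizes the tags of its recent past, and then withholds the next stage. At a fixed query point, recognition is very unlikely under $\pi$, so it hardly affects the objective.

*Proof.* We use $p=2$, which implies the result for smaller $p$. Put $\delta=c_2\epsilon^2\tau^{-5}$ for a small absolute constant $c_2$, and take $c\le c_2^2/8$. Then $1-\beta(\tau)\le\delta^2/(8\tau)$.

**Step 1: recognizing the recent past.** For $|k|<\tau$, the law of $(z_0,z_k)$ is at distance at least $\beta(\tau)$ from $\pi\otimes\pi$. Hence some finite union of measurable rectangles has joint probability at least $1-\delta^2/(4\tau)$ and product probability at most $\delta^2/(4\tau)$.

The union of these sets over $k$ has product probability at most $\delta^2/2$. It is a relation $\mathcal R$ between the cells of a finite partition of the state space. Write $\iota(z)\in\{1,\dots,n\}$ for the cell of $z$.

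Call a cell $i$ *heavy* if $\pi\{z:(i,\iota(z))\in\mathcal R\}>\delta$. Heavy cells have total mass at most $\delta/2$. Let $\mathcal B(z)$ be the set of cells $i$ that are not heavy and satisfy $(i,\iota(z))\in\mathcal R$. Then

$$\pi\{z:i\in\mathcal B(z)\}\le\delta\ \text{ for all }i,\qquad\mathbb P(\iota(z_s)\notin\mathcal B(z_t))\le\delta\ \text{ for }|s-t|<\tau.\tag{5}$$

**Step 2: tags.** In $\mathbb R^{n+1}$, let $a_i=(e_0+e_i)/\sqrt2$ and $W_J=\operatorname{span}\{a_i:i\in J\}$. Let $|J|\le\tau$. A vector $w\in W_J$ has $w_0=\sum_{i\in J}w_i$, so $\|w\|^2\ge(1+1/\tau)w_0^2$. Vectors from the spans of disjoint sets overlap only in coordinate $0$. Hence, for disjoint $J,J'$ of size at most $\tau$,
$$\|P_{W_J}P_{W_{J'}}\|\le\tau/(\tau+1).$$

For (a), take $\ell=0$ and $M=100\tau$. For (b), take $\ell=\lceil\log_2\tau\rceil$ and $M=100$. Let $\mathcal W_J^{i}$ be the space of symmetric operators on $(\mathbb R^{n+1})^{\otimes2^i}$ with range in $W_J^{\otimes2^i}$. For $J,J'$ as above, unit elements $X\in\mathcal W^\ell_J$ and $X'\in\mathcal W^\ell_{J'}$ satisfy, in both cases,

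$$\langle X,X'\rangle\le\Big(\frac\tau{\tau+1}\Big)^{2^{\ell+1}}<1-\frac{50}M.\tag{6}$$

Let $\mathcal U_z$ be the union of the spaces $\mathcal W_J^\ell$ over $J\subset\mathcal B(z)$ with $|J|\le\tau$. We claim that

$$\pi\{z:\operatorname{dist}(X,\mathcal U_z)\le2/\sqrt M\}\le\tau\delta\qquad\text{whenever }\|X\|\ge0.4.\tag{7}$$

Indeed, suppose $X$ is within $2/\sqrt M$ of both $\mathcal W_J^\ell$ and $\mathcal W_{J'}^\ell$. Its two projections then form an angle of at most $2\arcsin(5/\sqrt M)$, and the cosine of that bound is $1-50/M$. By (6), $J$ and $J'$ intersect. Fix one such $J$, if there is any. The event in (7) implies that $\mathcal B(z)$ meets $J$, so (5) proves the claim.

**Step 3: a smooth test.** Let $Q_z(X)$ be the largest squared norm of a projection of $X$ onto a subspace in the union $\mathcal U_z$. This function is convex. Put

$$\mathcal D_z(X)=\|X\|^2-2\min_{X'}\{Q_z(X')+\|X'-X\|^2\}.$$

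The minimum is a Moreau envelope, so $\nabla\mathcal D_z$ is $C$-Lipschitz. The choice $X'=X/2$ gives

$$\mathcal D_z(X)\ge\tfrac12\big(\|X\|^2-Q_z(X)\big)=\tfrac12\operatorname{dist}(X,\mathcal U_z)^2.\tag{8}$$

If $X$ lies in one of the subspaces, with projection $P'$, then
$$Q_z(X')+\|X'-X\|^2\ge\|P'X'\|^2+\|P'X'-X\|^2\ge\|X\|^2/2.$$
Hence $\mathcal D_z$ and its gradient vanish on $\mathcal U_z$.

**Step 4: the functions.** Use $S=\lfloor c_1^2\epsilon^{-2}/(\ell+1)\rfloor$ stages. For small $c$ and $\epsilon$ we have $S\ge2$. Stage $s$ has registers $Y_{s,0},\dots,Y_{s,\ell}$, so $T=S(\ell+1)$.

In the function $\varphi$ of (4), the link into $Y_{s,0}$ is a seed link with $\Phi=\mathbb E_\pi[a_{\iota(z)}a_{\iota(z)}^\top]$. All other links are squaring links. Note that $1\ge\|\Phi\|\ge e_0^\top\Phi e_0=1/2$.

To obtain $\varphi_z$, replace the seed link of stage $s\ge2$ by

$$\chi(\|\bar Y_{s-1,\ell}\|^2)\;\chi\big(M\mathcal D_z(\bar Y_{s-1,\ell})\big)\;\big\langle\bar Y_{s,0},a_{\iota(z)}a_{\iota(z)}^\top\big\rangle .\tag{9}$$

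For $s=1$, use the last factor alone.

**Step 5: conditions (H1)–(H3).** Fix $Y$ and let $r=1/(2\sqrt M)$. Let $E$ be the set of $z$ such that, for some $s$, the matrix $\bar Y_{s,\ell}$ has norm at least $0.4$ and is within $2/\sqrt M$ of $\mathcal U_z$. By (7),
$$\pi(E)\le S\tau\delta\le c_2\tau^{-4}.$$

Let $z\notin E$. By (8), the middle factor of (9) can be replaced by $1$ on a neighborhood of the closed $r$-ball around $Y$. Without that factor, the links have bounded derivatives and the mean of $\varphi_z$ is exactly $\varphi$.

For $z\in E$, the gradient of a link is bounded by $CM$ and is $CM^2$-Lipschitz. Since $M^4\pi(E)\le10^8c_2$, conditions (H1)–(H3) hold with $\sigma=1$ when $c_2$ is small. In case (b), $M$ is an absolute constant, so (H2) and (H3) also hold with $p=\infty$.

**Step 6: condition (H4).** Let $N=(S-1)\tau$ and divide time into $S-1$ windows of length $\tau$. Let $J_s$ be the set of cells visited in window $s$. By (5), with probability at least $1-S\tau^2\delta\ge3/4$, we have $J_s\subset\mathcal B(z_t)$ for every $s$ and every $t$ in window $s$.

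For $t$ in window $s$, define $V_t$ as follows:

- the registers of earlier stages are arbitrary;
- $Y_{s,i}\in\mathcal W_{J_s}^i$ for $0\le i\le\ell$;
- the registers of later stages are zero.

These spaces increase with $t$ and come from a finite list, and $Y_T=0$ on $V_N$.

We check that $V_t$ is invariant for $\varphi_{z_t}$. Projection onto $\mathcal K_j$ takes a positive part and rescales it, so it preserves $\mathcal W_{J_s}^i$. The same holds for $\mathcal S_2$ and its derivative. Within stage $s$, the gradients of the squaring links are tensor products and partial contractions of operators with ranges in tensor powers of $W_{J_s}$. They therefore stay in the required spaces. The seed of stage $s$ lies in $\mathcal W_{J_s}^0$, because $\iota(z_t)\in J_s$.

Next, $\bar Y_{s,\ell}\in\mathcal U_{z_t}$. By Step 3, the seed link of stage $s+1$ vanishes near $Y$. All later terms have zero gradient. This proves (H4).

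Apply Lemma 7 with $\lambda=\epsilon/c_1$. The sample complexity exceeds $(S-1)\tau\ge S\tau/2$, which proves both claims. □

For example, the random walk on a $D$-regular graph with $n$ vertices has $\beta(k)\ge1-D^k/n$. For fixed $D$ and $n\ge\epsilon^{-C}$, Theorem 4(a) gives $\Omega(\epsilon^{-2}\log n)$, even on an expander.

**Remark 2** *The subspace of the first window is invariant for all of $\varphi_{z_1},\dots,\varphi_{z_\tau}$. Hence $\tau$ samples are insufficient even if the algorithm stores and revisits them, as long as its number of queries does not depend on the dimension.*

### 5.4 The cost of averaging

Let $\rho=(\epsilon/c_1)^{p^*}$ and $\pi=(1-2\rho,\rho,\rho)$ on $\{0,1,2\}$. For an integer $k\ge1$, the *refresh chain* resamples its state from $\pi$ with probability $1/k$ and otherwise stays put. It is reversible, and

$$t_{\rm rel}=k,\qquad t_{\rm mix}\le2k,\qquad\beta(j)\le4\rho e^{-j/k}.\tag{10}$$

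**Theorem 5 (lower bound from rare states)** *For the refresh chain, the sample complexity is at least $ck\epsilon^{-2-p^*}$ under Assumptions 1–3. It is at least $ck\epsilon^{-1-p^*}$ under Assumptions 1–4.*

*Proof.* In (4), use scalar registers and squaring links. Let $\zeta_j(z)$ be the indicator of $z=1$ for odd $j$, and of $z=2$ for even $j$. Following the localization device of [3], set

$$\Theta_j(Y)=1-\chi\Big(\sum_{i\ge j}Y_i^2\Big),\qquad\varphi_z=\varphi-\sum_{j=1}^T\Big(\frac{\zeta_j(z)}\rho-1\Big)\Theta_j\,\bar Y_j\bar Y_{j-1}^2.$$

Then $\mathbb E\varphi_z=\varphi$.

At a given $Y$, let $j_0$ be the first index with $\sum_{i\ge j_0}Y_i^2\le1$. The terms with $j<j_0$ vanish nearby. For $j>j_0$, the monomial $\bar Y_j\bar Y_{j-1}^2$ and its gradient are bounded by $C(Y_{j-1}^2+Y_j^2)$, and these bounds sum to at most $C$. The term $j=j_0$ is bounded, as is its gradient. The monomials have bounded Hessians supported on adjacent coordinates, and each $\Theta_j$ has bounded first and second derivatives.

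It follows that $\varphi_z-\varphi$ and its first two derivatives are bounded by $C(1+\mathbf 1\{z\ne0\}/\rho)$. So (H1)–(H3) hold with $\sigma=\rho^{-1/p^*}=c_1/\epsilon$.

Suppose $\zeta_{j+1}(z)=0$. Near the span of the first $j$ coordinates we have $\Theta_{j+1}=1$, so link $j+1$ cancels. That span is therefore invariant for $\varphi_z$.

Starting from $V_0=\{0\}$, let $V_t$ be the smallest such span for $z_t$ that contains $V_{t-1}$, with the whole space always allowed. Since $\zeta_{j+1}\zeta_{j+2}=0$, the dimension grows by at most one per step. After time one, it grows only on a refresh into $\{1,2\}$. Hence
$$\mathbb E\dim V_N\le1+2\rho N/k.$$
For $T\ge8$, Markov's inequality gives (H4) with $N=\lfloor Tk/(16\rho)\rfloor$.

Apply Lemma 7 with $T=\lfloor c_1/(\epsilon\lambda)\rfloor$. The choices $\lambda=\epsilon/c_1$ and $\lambda=1$ give the two claims. □

### 5.5 Minimax rates

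**Theorem 6 (sample complexity under dependence)**

*(a) Let $2\le\tau_r\le\tau_m$ be integers. Over chains with $t_{\rm rel}\le\tau_r$ and $t_{\rm mix}\le\tau_m$, the minimax sample complexity is*

$$\Theta\big(\tau_m\epsilon^{-2}+\tau_r\epsilon^{-\frac{3p-2}{p-1}}\big)\qquad\text{and}\qquad\Theta\big(\tau_m\epsilon^{-2}+\tau_r\epsilon^{-\frac{2p-1}{p-1}}\big)$$

*under Assumptions 1–3 and Assumptions 1–4, respectively. Finite reversible chains attain the lower bounds.*

*(b) Let $\nu>0$ and $\kappa=p^*(1+1/\nu)$. Over chains with $\beta(k)\le k^{-\nu}$, the two complexities are $\Theta(\epsilon^{-2-\kappa})$ and $\Theta(\epsilon^{-1-\kappa})$.*

*(c) Fix a stationary chain that is mixing, in the sense that $\mathbb P(z_0\in A,z_k\in B)\to\pi(A)\pi(B)$ for all $A,B$. Under either set of assumptions, its sample complexity is finite for every $\epsilon$ if and only if the chain is absolutely regular.*

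*(d) Consider all chains with $t_{\rm rel}\le2$, or all chains with $\alpha(k)\le k^{-\nu}$. The minimax sample complexity is infinite under Assumptions 1–4. Under Assumptions 1–5 it is $\exp(\Theta(\epsilon^{-2}))$.*

*Proof.* (a) The upper bounds follow from Lemma 1 and Theorems 1 and 2. Theorem 5 with $k=\lfloor\tau_r/2\rfloor$ gives the second term of each lower bound. This term dominates when $\tau_m=2$.

For $n=\tau_m\ge3$, let $Q\ge4n^2$ be prime. Consider the reversible walk on $\mathbb F_Q^n$ with increments $u(1,s,\dots,s^{n-1})$, where $u$ and $s$ are independent and uniform in $\mathbb F_Q$. These increments form a standard small-bias set [2].

The eigenvalue of a nontrivial character is the fraction of $s\in\mathbb F_Q$ at which a nonzero polynomial of degree below $n$ vanishes. So $\lambda_P\le n/Q$ and $t_{\rm rel}\le2$. By Cauchy–Schwarz and Parseval,
$$4b_n(z)^2\le Q^n(n/Q)^{2n}\le1/4,$$
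so $t_{\rm mix}\le n$.

In $k$ steps, the walk reaches at most $Q^{2k}$ states. Hence $\beta(\tau)\ge1-1/Q$ for $\tau=\lfloor(n-1)/2\rfloor\ge n/4$. For large $Q$, Theorem 4(a) gives the first term.

(b) Here $\tau=\lceil\epsilon^{-2/\nu}\rceil$ is a decoupling time, and $\tau\epsilon^{-2}=\mathcal O(\epsilon^{-1-\kappa})$. Theorems 1 and 2 give the upper bounds. For the lower bounds, use the refresh chain with $k=\lfloor(4\rho)^{-1/\nu}/\nu\rfloor$. By (10), $j^\nu\beta(j)\le4\rho(\nu k)^\nu\le1$ for all $j$. Since $k=\Theta(\epsilon^{-p^*/\nu})$, Theorem 5 gives the claim.

(c) If $\beta(k)\to0$, a decoupling time exists, and Lemma 1 gives $\mathsf e(m)\to0$. Theorem 1 then applies. For the converse we use Berbee's zero–one law [5]; see also [7]. It states that a stationary mixing sequence has either $\beta(k)\to0$ or $\beta(k)=1$ for all $k$. In the latter case, Theorem 4(a) applies for every $\tau$.

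(d) The chain of Example 1.2 has $\lambda_P=\theta$, as its Hermite expansion shows, and $\beta(k)=1$ for all $k$. It belongs to both classes when $\theta\le\min\{1/2,e^{-\nu}\}$. Theorem 4(a) gives infinite complexity. Theorem 4(b), with $\tau=\lfloor\exp(c\epsilon^{-2})/2\rfloor$, gives the exponential lower bound. Lemma 1 and Theorem 3 give the exponential upper bound. □

## 6 Conclusions

Dependence adds two separate costs to non-convex stochastic compositional optimization. Correlations and the tail index determine the cost of estimating a gradient. Forgetting in total variation determines a further waiting cost at each of the $\epsilon^{-2}$ adaptive steps. Both costs are necessary, and normalized methods attain their sum without logarithmic factors. Without forgetting, no dimension-free guarantee exists under mean-$p$th moment smoothness, and uniform smoothness yields only an exponential one.

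The hard instances have very large dimension, and the sharp trade-off in a prescribed dimension remains open. Under Assumption 5, a factor $\log\tau$ separates our upper and lower bounds on the waiting cost. The lower bounds in Theorem 6(c,d) survive the reuse of stored samples by Remark 2. We have not determined whether the full product $t_{\rm mix}\epsilon^{-2}$ does.
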